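\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\conv}{conv}

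\title{Smoothed Complexity of Local Minimization\\
in Fractional Programs with Polyhedral Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao showed that the smoothing-based full-splitting proximal subgradient
method (S-FSPS) can circle forever around a continuum of stationary points.
The classical remedy for such degeneracy is a random perturbation of the
data. We ask how much work it then takes to reach an exact solution. In our
fractional programs, the denominator and the smooth part of the numerator
have Lipschitz Hessians, the nonsmooth part is a weighted sum of absolute
values of affine functions on a polytope, and the numerator is perturbed by
a Gaussian affine function.

We first show that the perturbation alone is not enough. On a
box-constrained instance in dimension $n$, with probability
$1-2^{-\Omega(n)}$, S-FSPS started at the origin stays away from all
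stationary points for $2^{\Omega(n)}$ iterations. We then give a randomized
continuation method. With probability $1-\varepsilon$, it reaches a point
from which Newton's method on the active face converges quadratically to a
strict local minimizer of the perturbed program. If the numerator is
positive and the initial smoothing parameter is small, the whole S-FSPS
sequence converges from this point as well. The expected number of oracle
calls and real-arithmetic steps is $\Lambda^{O(\log n)}$. Here $\Lambda$ is
polynomial in the size and bounds of the data, a condition number of the
hyperplanes, the noise level and its inverse, and $1/\varepsilon$. In
particular, an exact local minimizer of a nonconvex box-constrained
quadratic program can be found with quasi-polynomial smoothed complexity
when only the linear term is perturbed. The bound is polynomial for smooth
problems with a sublevel set well inside the box, and for local search over
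$0/1$ vectors with neighborhoods of polynomial size.
\end{abstract}

\section{Introduction}\label{sec:intro}

A small stationarity residual says little about the distance to a
stationary point. For nonconvex problems, the former can be reached at
polynomial cost, while the iterates may still be far from their limit or may
have no limit at all. This paper concerns the cost of entering a region in
which the whole sequence of iterates converges to an exact local minimizer.

Our starting point is the smoothing-based full-splitting proximal
subgradient method (S-FSPS) of Bo\c t, Li, and Tao \cite{BLT} for fractional
programs. Tao \cite{TaoA} constructed instances with a $C^{1,1}$ smooth term
on which its iterates accumulate along a whole circle of stationary points.
Descent methods can behave in the same way on $C^\infty$ functions
\cite{AMA}. The Kurdyka--\L ojasiewicz (KL) property excludes such behavior
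under suitable smoothing schedules \cite{TaoB,XLP}. The resulting guarantees
depend on KL constants and neighborhoods, which are not controlled by the
size and smoothness of the data.

In the worst case, no efficient guarantee can be expected. The oracle
complexity of approximate stationarity is a power of the inverse accuracy,
even under higher-order smoothness \cite{CDHS}; see \cite{HZ} for fixed
dimension. Computing a KKT point of a quadratic program over a box is
CLS-complete \cite{FGHS}, and approximating a local minimizer of a quadratic
function over a polytope is NP-hard \cite{AZ}. Methods that find approximate
second-order points \cite{NP,Lu} reach exact local minimizers efficiently
when a quantitative strict-saddle property is assumed, as in \cite{Ge}.

A different remedy is to perturb the data. For large classes of problems,
almost every perturbation has only nondegenerate stationary points
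\cite{SR,DIL}. These results are qualitative. They do not bound the degree
of nondegeneracy or the time needed to benefit from it. We therefore study
the question in the framework of smoothed analysis \cite{ST}. An adversary
chooses the instance, the affine part of the numerator receives a small
Gaussian perturbation, and the perturbed instance must be solved. All
nonlinear terms and all constraints remain adversarial.

\paragraph{Contributions}
We assume that the smooth terms have Lipschitz Hessians and that the
nonsmooth term and the constraints are described by finitely many
hyperplanes (Assumption~\ref{ass}). No KL property, definability, strict
complementarity, or linear independence of active constraints is assumed.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{A counterexample that survives perturbation.}
We construct an instance on which S-FSPS, started at the origin, reads off
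the binary digits of one coordinate of the perturbation and cancels it. With
overwhelming probability, it then needs exponentially many iterations to
approach any stationary point, for every smoothing schedule
(Theorem~\ref{thm:counter}).

\item \textbf{Quasi-polynomial smoothed complexity.}
We approach the given perturbation along a random path and keep all points
found on the way. With probability $1-\varepsilon$, after an expected
$\Lambda^{O(\log n)}$ steps, this yields a point in the region of quadratic
convergence to a strict local minimizer (Theorem~\ref{thm:main}). The
parameter $\Lambda$ is defined in \eqref{eq:Lambda}. It contains a condition
number that is polynomial for boxes, weighted $\ell_1$ terms, and
anisotropic total variation on any graph. Each step is an oracle call, a
proximal step for the full polyhedral term, or a matrix computation in exact
real arithmetic.

\item \textbf{Composite and discrete problems.}
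We obtain a quasi-polynomial bound for exact local minimization of
box-constrained quadratic programs. We obtain polynomial bounds for smooth
problems with a sublevel set well inside the box, and for local search over
$0/1$ vectors with small neighborhoods (Section~\ref{sec:com}).
\end{enumerate}
We know of no earlier subexponential smoothed bound for exact local
minimization in these continuous problem classes.

Several ingredients have precedents. Following a random path of instances is
the principle behind the shadow-vertex analysis \cite{ST} and randomized
homotopies for polynomial systems \cite{BP,BC}. Random linear terms isolate
\emph{global} optima \cite{BV}, and the best of a fixed set of alternatives
rarely changes under a random-walk perturbation \cite{DLN}. Our
Theorem~\ref{thm:record} is a statement of the latter kind for points
discovered adaptively by an arbitrary local method. Balancing a rank against
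a union bound is familiar from the smoothed analysis of local max-cut
\cite{ER,ABPW}.

\paragraph{Organization}
Section~\ref{sec:setting} describes the model and recalls S-FSPS.
Section~\ref{sec:tools} develops the two tools of the analysis.
Section~\ref{sec:main} contains the counterexample and the main theorem.
Section~\ref{sec:com} treats composite and discrete problems, and
Section~\ref{sec:conclusion} discusses what remains open. Two auxiliary
proofs are given in the appendices.

\section{S-FSPS and the Smoothed Complexity Question}\label{sec:setting}

We write $\norm\cdot$ for the Euclidean norm and the induced operator norm,
and $\Ball(p,r)$ for the closed ball with center $p$ and radius $r>0$. The
symbols $\iota_{\cS}$, $\Proj_{\cS}$, $\prox_\psi$, and $g_\gamma$ denote
the indicator function, the projection, the proximal map, and the Moreau
envelope with parameter $\gamma$. We consider
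\begin{equation}\label{eq:P}
\min_{x\in\cS}\ F(x):=\frac{g(Ax)+h(x)}{f(Kx)},\qquad \cS\subseteq\R^n,
\end{equation}
and abbreviate $\psi:=g\circ A+\iota_{\cS}$ and $D:=f\circ K$.

\begin{assumption}\label{ass}
The set $\cS$ is a nonempty polytope, $A$ and $K$ are nonzero linear maps,
and $g$ and $f$ are proper closed convex functions. In addition:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K(\cS)\subseteq\operatorname{int}\dom f$, and on $\cS$ we have $D>0$
and $\dist(0,\partial g(Ax))\le\ell$ for some $\ell>0$;
\item there are unit vectors $a_i$, numbers $b_i$, and closed intervals
$\Delta_i\subseteq\R$ with nonempty interior such that
\[
\psi(x)=\sum_{i=1}^m\psi_i(\ip{a_i}{x}-b_i),\qquad
\psi_i(t):=\sup_{z\in\Delta_i}zt;
\]
\item $h$ and $D$ are $C^2$ near $\cS$, and their Hessians are Lipschitz on
$\cS$.
\end{enumerate}
\end{assumption}

Fix $L\ge2$ that bounds $\ell$, $\norm A$, $1/\norm A$, and the following
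quantities on $\cS$: $\norm x$, $|\psi|$, $|h|$, $D$, $1/D$, the norms of
the gradients and Hessians of $h$ and $D$, and the Lipschitz constants of
$\psi$, $\nabla^2h$, and $\nabla^2D$. Fix $\kappa\ge1$ such that every
matrix whose rows are linearly independent vectors among the $a_i$ has least
singular value at least $1/\kappa$.

\begin{remark}
The interval $[-c,c]$ gives $\psi_i(t)=c|t|$, and $[0,\infty)$ gives the
constraint $t\le0$. The number $\kappa$ is a variant of the condition
measure in \cite{BR}. It does not depend on the weights or on the offsets
$b_i$. If the $a_i$ are the normalized rows of a totally unimodular matrix,
we may take $\kappa=n^{3/2}$, because inverses of nonsingular submatrices
have entries in $\{0,\pm1\}$. This covers any combination of box
constraints, weighted $\ell_1$ terms, and weighted anisotropic total
variation on a graph.
\end{remark}

For $v=(v^\circ,v')\in\R\times\R^n$, the perturbed problem is \eqref{eq:P}
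with $h$ replaced by $h_v(x):=h(x)-v^\circ-\ip{v'}{x}$. Its objective is
\[
F_v(x)=F(x)-\ip{v}{\phi(x)},\qquad \phi(x):=\frac{(1,x)}{D(x)},
\]
and we set $F_v:=+\infty$ outside $\cS$. Write $\phi=(\phi^\circ,\phi')$.
The identity
$x-y=D(x)[\phi'(x)-\phi'(y)-(\phi^\circ(x)-\phi^\circ(y))y]$ and the choice
of $L$ give, for $x,y\in\cS$,
\begin{equation}\label{eq:phi}
\norm{x-y}\le2L^2\norm{\phi(x)-\phi(y)},\quad
\norm{\phi(x)}\le2L^2,\quad
|F_v(x)|\le2L^2(1+\norm v).
\end{equation}
Throughout, $v\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. For a failure
probability $\varepsilon\in(0,1)$, put
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{nm\kappa L(\sigma+\sigma^{-1})}{\varepsilon}.
\end{equation}
For $x\in\cS$, we also define
\[
R_v(x):=\nabla h_v(x)-F_v(x)\nabla D(x),\qquad
H_v(x):=\nabla^2h(x)-F_v(x)\nabla^2D(x).
\]

\begin{definition}
A point $x\in\cS$ is \emph{stationary} for $F_v$ if
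$-R_v(x)\in\partial\psi(x)$.
\end{definition}

Every limiting lifted stationary point in the sense of \cite{BLT,TaoA} is
stationary, since $A^*\partial g(Ax)+\partial\iota_{\cS}(x)\subseteq
\partial\psi(x)$ and $K^*\partial f(Kx)=\{\nabla D(x)\}$. The last identity
also gives S-FSPS the following form.

\begin{algorithm}[S-FSPS \cite{BLT}]\label{alg:sfsps}
Take a positive nonincreasing sequence $\gamma_k\to0$ with
$\sum_k\gamma_k=\infty$. Set
$\delta_k:=\chi(L_{\nabla h}+\norm A^2/\gamma_k)$, where $\chi>1$ and
$L_{\nabla h}>0$ is a Lipschitz constant of $\nabla h$ near $\cS$. From
$x^0\in\cS$, $z^0$, and $\theta_0>0$, iterate
\begin{align*}
x^{k+1}&:=\Proj_{\cS}\bigl(x^k-\delta_k^{-1}
 [\nabla h(x^k)+A^*z^k-\theta_k\nabla D(x^k)]\bigr),\\
z^{k+1}&:=\nabla g_{\gamma_k}(Ax^{k+1}),\qquad
\theta_{k+1}:=\frac{g_{\gamma_k}(Ax^{k+1})+h(x^{k+1})}{D(x^{k+1})}.
\end{align*}
\end{algorithm}

We use the following facts from \cite[Lemma~2.4 and Theorem~2.6]{TaoA},
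which refine \cite[Theorem~4.3]{BLT}. Part~(ii) is the descent inequality
stated there, combined with the Fenchel--Young inequality.

\begin{theorem}\label{thm:known}
Suppose that Assumption~\ref{ass} holds and $\min_{\cS}(\psi+h)>0$. Then
Algorithm~\ref{alg:sfsps} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $k\ge1$, $\norm{z^k}\le\ell$ and
$0\le F(x^k)-\theta_k\le\ell^2\gamma_{k-1}/(2D(x^k))$.
\item If $k\ge1$ and $\theta_k\ge0$, then
$\theta_{k+1}\le\theta_k+\ell^2(\gamma_{k-1}-\gamma_k)/(2D(x^{k+1}))$.
\item The function $F$ is constant on the cluster set of $\{x^k\}$, and at
least one cluster point is stationary.
\end{enumerate}
\end{theorem}

The question is whether, for most $v$, a local minimizer of $F_v$ can be
located to arbitrary precision at subexponential cost.
Section~\ref{sec:main} shows that Algorithm~\ref{alg:sfsps} alone does not
achieve this, and that a continuation in $v$ does.

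\section{Stability and Degeneracy Criteria}\label{sec:tools}

\subsection{Record Sequences}\label{sec:record}

This subsection uses no structure of the objective. Let $X$ be a Borel
subset of a Euclidean space, and let $F:X\to\R$ and $\phi:X\to\R^d$ be
bounded Borel maps. Put $F_v:=F-\ip v\phi$ and
\[
\Gamma:=\sup_X|F|+\sigma\sqrt d\,\sup_X\norm\phi .
\]
For an integer $N\ge1$, let $a:=1-1/N$ and consider the stationary Gaussian
chain
\begin{equation}\label{eq:chain}
v_0\sim\mathcal N(0,\sigma^2I),\qquad
v_{t+1}:=av_t+\sigma\sqrt{1-a^2}\,\xi_{t+1},
\end{equation}
where the $\xi_t$ are independent standard Gaussian vectors. Let $\nu$ be
uniform on $\{N,\dots,2N-1\}$ and independent of the chain. For
$1\le j\le N$, conditionally on $v_0,\dots,v_t$, the increment
$v_{t+j}-v_t$ is Gaussian with mean $-(1-a^j)v_t$ and covariance
$\sigma^2(1-a^{2j})I$. Moreover,
\begin{equation}\label{eq:incr}
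1-a^j\le\frac jN,\qquad 1-a^{2j}\ge\frac j{2N},\qquad
\E\norm{v_{t+j}-v_t}^2\le\frac{2d\sigma^2j}{N}.
\end{equation}

\begin{definition}
A \emph{record sequence} consists of points $x_t\in X$, $t\ge0$, such that
$x_t$ is a Borel function of $v_0,\dots,v_t$ and
\[
G_{s,t}:=F_{v_t}(x_s)-F_{v_t}(x_t)\ge0\qquad(0\le s\le t).
\]
\end{definition}

Thus $x_t$ need only be as good as its predecessors for the current
objective. This already forces it to move diffusively at a typical time.

\begin{theorem}\label{thm:record}
For every record sequence and every integer $1\le j\le N$,
\[
\E\,G_{\nu-j,\nu}\le\frac{3\Gamma j}{N},\qquad
\E\norm{\phi(x_\nu)-\phi(x_{\nu-j})}\le\frac{30\Gamma}{\sigma}
\sqrt{\frac jN}.
\]
\end{theorem}

\begin{proof}
Let $V_t:=\E F_{v_t}(x_t)$, so that $|V_t|\le\Gamma$. Since $x_s$ depends
only on $v_0,\dots,v_s$,
\[
\E\,G_{s,s+j}=V_s-V_{s+j}+(1-a^j)\,\E\ip{v_s}{\phi(x_s)}
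\le V_s-V_{s+j}+\frac{\Gamma j}N.
\]
When we sum over $N$ consecutive values of $s$, all but $2j$ of the terms
$V_t$ cancel. Hence both $\E\,G_{\nu-j,\nu}$ and $\E\,G_{\nu,\nu+j}$ are at
most $3\Gamma j/N$.

Put $y:=\phi(x_{\nu-j})-\phi(x_\nu)$. Since $x_{\nu+j}$ is at least as good
as $x_{\nu-j}$ at time $\nu+j$,
\[
G_{\nu,\nu+j}\ge F_{v_{\nu+j}}(x_\nu)-F_{v_{\nu+j}}(x_{\nu-j})
=-G_{\nu-j,\nu}+\ip{v_{\nu+j}-v_\nu}{y}.
\]
Both gains are nonnegative, so
\[
G_{\nu-j,\nu}+G_{\nu,\nu+j}\ge\max\{0,\ip{v_{\nu+j}-v_\nu}{y}\}.
\]
The vector $y$ is determined by $\nu,v_0,\dots,v_\nu$. Given these
variables, \eqref{eq:incr} shows that the right-hand side has expectation at
least
\[
\frac{\sigma}{\sqrt{2\pi}}\sqrt{\frac j{2N}}\,\norm y
-\frac jN\norm{v_\nu}\norm y .
\]
Since $\E(\norm{v_\nu}\norm y)\le2\Gamma$, we obtain
$\sigma\sqrt{j/(4\pi N)}\,\E\norm y\le8\Gamma j/N$. Finally,
$8\sqrt{4\pi}<30$.
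\end{proof}

\begin{remark}\label{rem:reverse}
The chain can be made to end at a given sample
$v\sim\mathcal N(0,\sigma^2I)$. Draw $\nu$ independently, put $v_\nu:=v$,
and generate
\begin{equation}\label{eq:back}
v_{t-1}:=av_t+\sigma\sqrt{1-a^2}\,\xi_t,\qquad t=\nu,\dots,1.
\end{equation}
Given $\nu$, this is a centered Gaussian sequence with covariances
$\sigma^2a^{|s-t|}I$. Hence $(\nu,v_0,\dots,v_\nu)$ has the same law as
under \eqref{eq:chain}.
\end{remark}

\subsection{Polyhedral Degeneracy}

We return to Assumption~\ref{ass}. For $x\in\cS$, the polyhedral sum rule
gives
\[
\partial\psi(x)=\Bigl\{\sum_iz_ia_i:
z_i\in\partial\psi_i(\ip{a_i}x-b_i)\Bigr\}.
\]
Here $z_i$ ranges over $\Delta_i$ if $\ip{a_i}x=b_i$, and is an endpoint of
$\Delta_i$ otherwise. In particular, $\partial\psi(x)$ depends only on the
\emph{sign vector} $(\operatorname{sign}(\ip{a_i}x-b_i))_{i\le m}$. Set
\[
\cT(x):=\{d\in\R^n:\ip{a_i}d=0\text{ whenever }\ip{a_i}x=b_i\}.
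\]
For $p\in\R^n$, let $x(p):=\prox_\psi(p)$ and $w(p):=p-x(p)$. Both maps are
$1$-Lipschitz, and $w\in\partial\psi(x)$ holds exactly when $x=x(p)$ for
$p=x+w$. For a closed ball $B$, define
\begin{align*}
I(B)&:=\{i:\ip{a_i}{x(p)}=b_i\text{ for some }p\in B\},\\
Z(B)&:=\{i:\ip{a_i}{x(p)}=b_i\text{ for all }p\in B\}.
\end{align*}
The rank of an index set means the rank of the corresponding vectors $a_i$.
The \emph{defect} of $B$ is
\[
\df(B):=\rank I(B)-\rank Z(B).
\]

\begin{lemma}\label{lem:defect}
Let $B$ be a closed ball and $k:=\df(B)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every closed ball $B'\subseteq B$ satisfies $0\le\df(B')\le k$.
\item If $k=0$, then $\cT:=\cT(x(p))$ is independent of $p\in B$. For
$p,p'\in B$,
\[
x(p')-x(p)=\Proj_{\cT}(p'-p),\quad
\psi(x(p'))-\psi(x(p))=\ip{w(p)}{x(p')-x(p)}.
\]
\item There is a family $\mathcal A(B)$ of at most $(2m+1)^{2k}$ pairs of
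affine subspaces with the following property. For every closed ball
$B'\subseteq B$ of radius $\rho$ and every $p\in B'$, some
$(U,W)\in\mathcal A(B)$ satisfies
\begin{gather*}
\dim U+\dim W=n-\df(B'),\\
\dist(x(p),U)\le2\sqrt n\,\kappa\rho,\qquad
\dist(w(p),W)\le2m\kappa\rho.
\end{gather*}
\end{enumerate}
\end{lemma}

Appendix~\ref{app:defect} contains the proof. The point of (iii) is that
the size of the family is exponential in the defect, and not in $n$ or $m$.

\section{Perturbed Fractional Programs}\label{sec:main}

\subsection{A Counterexample That Survives Perturbation}

\begin{theorem}\label{thm:counter}
For every $n\ge5$, there is an instance satisfying Assumption~\ref{ass}, with
$\cS$ a box, $g\equiv0$, $f\equiv1$, $A=K=I$, $h\in C^\infty$, $\kappa=1$,
and $L=O(n^2)$, such that the following holds. For $\sigma=1/n$, with
probability $1-2^{-\Omega(n)}$, every run of Algorithm~\ref{alg:sfsps} on
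$F_v$ with $x^0=z^0=0$ satisfies
\[
\norm{x^k-x^*}>\tfrac18
\]
for all $k\le2^{n-5}$ and all stationary points $x^*$ of $F_v$.
\end{theorem}

\begin{proof}
\textbf{Step 1: problem data.}
Let $d:=n-2$ and $T:=Cd$, where $C$ is a large absolute constant. The
variables are a clock $c$, a probe $u$, and memory cells $y_1,\dots,y_d$:
\[
x=(c,u,y)\in\cS:=[0,(3d+1)T]\times[0,1]\times[0,1]^d.
\]
Fix a nondecreasing $C^\infty$ function $\omega$ equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Put
$\omega_j:=\omega(c/T-j)$ and
\begin{align*}
P(c,y)&:=-1+2^{2-d}\omega_{3d}+\sum_{i=1}^d\Bigl[
2^{1-i}(\omega_{3i-3}-y_i)\\
&\hspace{9em}+8(\omega_{3i-2}-\omega_{3i-1})y_i
-4(\omega_{3i-1}-\omega_{3i})\Bigr],\\
h(x)&:=h_0-2c-\tfrac12(1-\omega_{3d})u^2-uP(c,y)+4\sum_{i=1}^dy_i(1-y_i).
\end{align*}
Choose $h_0=O(n^2)$ so that $h_v>0$ on $\cS$ whenever $\norm v_\infty\le1$.
Then $L=O(n^2)$.

Write $v'=(\eta_c,\eta_u,\eta_1,\dots,\eta_d)$. With probability
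$1-2^{-\Omega(n)}$,
\begin{equation}\label{eq:goodv}
\norm v_\infty\le1,\qquad\dist(\eta_u,2^{1-d}\mathbb Z)\ge4^{-d}.
\end{equation}
Indeed, the second condition excludes a subset of $[-1,1]$ of measure
$O(2^{-d})$, and the density of $\eta_u$ is at most $n$. Assume
\eqref{eq:goodv} from now on.

\medskip\noindent\textbf{Step 2: the forces.}
Here $z^k=0$, so S-FSPS is the projected gradient method with stepsizes
$\alpha_k:=1/\delta_k\le1/L_{\nabla h}\le1$. We call a negative partial
derivative of $h_v$ a \emph{force}. At any point, at most one $\omega_j$ has
a nonzero derivative. The forces are therefore
\begin{align*}
-\partial_ch_v&=2+\eta_c+O(1/T)\in[\tfrac12,4],\\
-\partial_uh_v&=\eta_u+P(c,y)+(1-\omega_{3d})u,\\
-\partial_{y_i}h_v&=\eta_i-4+8y_i
+u\bigl[8(\omega_{3i-2}-\omega_{3i-1})-2^{1-i}\bigr].
\end{align*}
\emph{Phase $j$} consists of the iterates with $jT\le c<(j+1)T$. In its
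second half, $\omega_j=1$. The stepsizes used in that half sum to at least
$(T/2-4)/4\ge2d+1$.

A cell with $y_i=1$ stays at $1$. A cell with $y_i=0$ stays at $0$, unless
$u>0$ and the phase is $3i-2$ or $3i-1$.

\medskip\noindent\textbf{Step 3: reading the perturbation.}
Put $r_0:=\eta_u-1$. For $i=1,\dots,d$, let $\bar y_i:=1$ if
$r_{i-1}+2^{1-i}>0$, let $\bar y_i:=0$ otherwise, and set
\[
r_i:=r_{i-1}+2^{1-i}(1-\bar y_i).
\]
By induction, $-2^{1-i}\le r_i\le0$. We claim that the first iterate of
phase $3i$ has $u=0$ and $y=(\bar y_1,\dots,\bar y_i,0,\dots,0)$. This holds
for $i=0$. Suppose it holds for $i-1$. During phase $3i-3$, the memory is
constant. The force on $u$ is at most $u+r_{i-1}+2^{1-i}$, with equality in
the second half.

Suppose that $\bar y_i=0$. At $u=y_i=0$, the force on $u$ is at most
$r_i\le0$ throughout phases $3i-3$, $3i-2$, and $3i-1$. Hence $u$ and $y_i$
remain zero.

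Suppose that $\bar y_i=1$. Then $r_{i-1}+2^{1-i}\ge4^{-d}$ by
\eqref{eq:goodv}. In the second half of phase $3i-3$, each step multiplies
$u+4^{-d}$ by at least $1+\alpha_k\ge2^{\alpha_k}$ until $u=1$. So $u=1$
when the phase ends. In phase $3i-2$, the force on $u$ at $u=1$ is at least
$1+r_{i-1}>0$, so $u$ stays at $1$. In the second half of this phase, the
force on $y_i$ is at least $2$, so $y_i$ reaches $1$. In the second half of
phase $3i-1$, the force on $u$ is $u+r_i-4\le-3$, so $u$ returns to $0$.
This proves the claim.

\medskip\noindent\textbf{Step 4: the plateau.}
From phase $3d$ on, $y=\bar y$, and the force on $u$ is
\[
(1-\omega_{3d})(u-4)+r_d+2^{2-d}\omega_{3d}\le2^{2-d}.
\]
Hence $u\le1/2$ at each of these iterates with $k\le2^{d-3}=2^{n-5}$.

Let $x^*=(c^*,u^*,y^*)$ be stationary, and suppose that
$\norm{x^k-x^*}\le1/8$ for some $k\le2^{n-5}$. The force on the clock is
positive, so $c^*=(3d+1)T$. Thus $x^k$ has reached phase $3d$, and
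$\norm{y^*-\bar y}\le1/8$. At $c=c^*$, the force on $y_i$ is negative for
$y_i\le1/8$ and positive for $y_i\ge7/8$. Hence $y^*=\bar y$. The force on
$u$ at $x^*$ is then $r_d+2^{2-d}>0$, so $u^*=1$. This contradicts
$u\le1/2$ at $x^k$.
\end{proof}

\subsection{Random Continuation}

The preceding instance exploits the fact that the method sees one fixed
perturbation. We now let the perturbation move. The inner procedure combines
proximal gradient steps with a test for negative curvature. All ties are
broken by fixed Borel rules.

\begin{algorithm}[Local descent]\label{alg:descent}
Given $v$, $N$, and $x\in\cS$, put $M:=3L^3(1+\norm v)$ and repeat:
\begin{enumerate}[label=\textup{\arabic*.}]
\item Set $y:=\prox_{\psi/M}(x-R_v(x)/M)$ and $w:=M(x-y)-R_v(x)$.
\item Let $e$ minimize $\ip e{H_v(y)e}$ over the unit vectors of $\cT(y)$.
If $\cT(y)=\{0\}$, let $e:=0$.
\item Let $x^+$ minimize $F_v$ over the points $y$ and $y\pm N^{-1/2}e$. If
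$F_v(x^+)\le F_v(x)-N^{-2}$, replace $x$ by $x^+$. Otherwise, stop and
return $(y,w,e)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:descent}
Algorithm~\ref{alg:descent} stops after at most $1+4L^2(1+\norm v)N^2$
rounds. The returned value $F_v(y)$ does not exceed the value at the
starting point, and
\[
w\in\partial\psi(y),\qquad\norm{w+R_v(y)}\le\frac{4M}N,\qquad
F_v(y\pm N^{-1/2}e)\ge F_v(y)-N^{-2}.
\]
\end{lemma}

Appendix~\ref{app:descent} contains the proof.

\begin{algorithm}[Random continuation]\label{alg:cont}
The input consists of $v$, $\sigma$, an integer $N$, and a point
$x_{-1}\in\cS$.
\begin{enumerate}[label=\textup{\arabic*.}]
\item Draw $\nu$ uniformly from $\{N,\dots,2N-1\}$. Put $v_\nu:=v$ and
generate $v_{\nu-1},\dots,v_0$ by \eqref{eq:back}.
\item For $t=0,\dots,\nu$, choose a minimizer of $F_{v_t}$ among
$x_{-1},\dots,x_{t-1}$. Run Algorithm~\ref{alg:descent} for $v_t$ from this
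point, and call its output $(x_t,w_t,e_t)$.
\item Return $\hat x:=x_\nu$.
\end{enumerate}
\end{algorithm}

An \emph{elementary step} is one of the following, in exact real arithmetic:
\begin{itemize}
\item an evaluation of $\psi$, or of $h$ or $D$ with two derivatives;
\item a proximal step for $\psi$, which is a convex quadratic program;
\item the generation of $\nu$ or of a Gaussian vector;
\item a basic matrix computation, including a symmetric eigenvector.
\end{itemize}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. Let
Assumption~\ref{ass} hold, and fix $x_{-1}\in\cS$ and an integer
$0\le q\le n$. Put
\[
J:=\lceil\log_2(q+1)\rceil,\qquad
N:=\lceil\Lambda^{C_0}\rceil^{4(J+1)}=\Lambda^{O(\log(q+2))}.
\]
On input $v\sim\mathcal N(0,\sigma^2I)$, Algorithm~\ref{alg:cont} takes at
most $N^4$ elementary steps in expectation. Outside an event of probability
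at most $\varepsilon$, the condition
\begin{equation}\label{eq:rank}
\rank\{a_i:|\ip{a_i}{\hat x}-b_i|\le1/\Lambda\}\le q,
\end{equation}
which always holds for $q=n$, implies that there is $x^*\in\cS$ with the
following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The point $x^*$ is the only stationary point of $F_v$ in
$\Ball(x^*,N^{-1/2})$. On this ball,
\[
F_v(x)\ge F_v(x^*)+\Lambda^{-C}\norm{x-x^*}^2.
\]
\item Newton's method for $F_v$ on $\hat x+\cT(\hat x)$, started at
$\hat x$, is well defined. Its $k$th iterate is within $2^{-2^k}$ of $x^*$.
\item Suppose that $\gamma_0\le N^{-3/2}$ and
$\gamma_0\ell^2\le\min_{\cS}(\psi+h_v)$. Then every run of
Algorithm~\ref{alg:sfsps} on $F_v$ with $x^0=\hat x$, $\norm{z^0}\le\ell$,
and $\theta_0=F_v(\hat x)$ satisfies $x^k\to x^*$.
\end{enumerate}
Probability and expectation refer to $v$ and to the random choices of the
algorithm.
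\end{theorem}

\begin{proof}
We examine the end of the run at $J+1$ time scales. At each scale,
Theorem~\ref{thm:record} confines the output to a small ball that is known
before the remaining Gaussian increment is drawn. That increment then halves
the defect at the next scale.

We write $\alpha\lesssim\beta$ if $\alpha\le\Lambda^{C'}\beta$ for an
absolute constant $C'$ independent of $C_0$, and $O_\Lambda(\beta)$ for a
quantity of norm $\lesssim\beta$. Only finitely many such constants occur.
We choose $C_0$ last, large in terms of all of them. Note that
$J+1\lesssim1$.

\medskip\noindent\textbf{Step 1: cost and scales.}
There are at most $2N$ times $t$. Each requires at most $2N$ comparisons
and, by Lemma~\ref{lem:descent}, an expected number $\lesssim N^2$ of
descent rounds. The expected cost is thus $\lesssim N^3$, and hence at most
$N^4$.

By Remark~\ref{rem:reverse}, we may regard the $v_t$ as the forward chain
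\eqref{eq:chain}. We continue the rule of Algorithm~\ref{alg:cont} for all
$t\ge0$. This rule does not use $\nu$, and by Lemma~\ref{lem:descent} it
produces a record sequence. For $0\le j\le J$, put
\[
\lambda:=\lceil\Lambda^{C_0}\rceil,\qquad
\tau_j:=\lambda^{-2(j+1)},\qquad
\rho_j:=\lambda\tau_j,\qquad
s_j:=\nu-N\tau_j^2.
\]
The lag $N\tau_j^2=\lambda^{4(J-j)}$ is an integer in $[1,N]$, and
$\tau_J=N^{-1/2}$. Let $\mathcal F_j$ be the $\sigma$-field generated by
$\nu,v_0,\dots,v_{s_j}$. We abbreviate
\[
p_t:=x_t+w_t,\qquad\vartheta_t:=F_{v_t}(x_t),\qquad H_t:=H_{v_t}(x_t).
\]
Then $x_t=x(p_t)$ and $w_t=w(p_t)$.

\medskip\noindent\textbf{Step 2: stability at every scale.}
We have $\Gamma\lesssim1$. Apply Markov's inequality to
Theorem~\ref{thm:record} and \eqref{eq:incr}, and use \eqref{eq:phi}. This
gives an event $\mathcal E$ of probability at least $1-\varepsilon/3$ on
which, for all $0\le j\le J$,
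\begin{equation}\label{eq:stable}
\norm{v_\nu}\lesssim1,\quad
\norm{v_\nu-v_{s_j}}\lesssim\tau_j,\quad
\norm{x_\nu-x_{s_j}}\lesssim\tau_j,\quad
G_{s_j,\nu}\lesssim\tau_j^2.
\end{equation}

\medskip\noindent\textbf{Step 3: linearization and anticoncentration.}
Fix $j$, write $s:=s_j$, and define
\[
\zeta_j:=v_\nu'-v_s'-\ip{v_\nu-v_s}{\phi(x_s)}\nabla D(x_s).
\]
We have the identity
$\vartheta_\nu-\vartheta_s=-\ip{v_\nu-v_s}{\phi(x_s)}-G_{s,\nu}$. On
$\mathcal E$, Taylor's formula for $\nabla h-\vartheta_s\nabla D$ therefore
gives
\begin{align*}
R_{v_\nu}(x_\nu)-R_{v_s}(x_s)
&=H_s(x_\nu-x_s)-(v_\nu'-v_s')
 -(\vartheta_\nu-\vartheta_s)\nabla D(x_\nu)+O_\Lambda(\tau_j^2)\\
&=H_s(x_\nu-x_s)-\zeta_j+O_\Lambda(\tau_j^2).
\end{align*}
By Lemma~\ref{lem:descent}, $\norm{w_t+R_{v_t}(x_t)}\lesssim1/N\le\tau_j^2$
for $t\in\{s,\nu\}$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:linear}
\zeta_j=H_s(x_\nu-x_s)+(w_\nu-w_s)+O_\Lambda(\tau_j^2),\qquad
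\norm{H_s}\lesssim1.
\end{equation}
It follows that $\norm{p_\nu-p_s}\lesssim\tau_j$, and so
$\norm{p_\nu-p_s}\le\rho_j$.

Given $\mathcal F_j$, the vector $\zeta_j$ is Gaussian. For a unit vector
$e$, let $\beta:=\ip e{\nabla D(x_s)}/D(x_s)$. Then
\[
\ip e{\zeta_j}=\ip{v_\nu-v_s}{(-\beta,\,e-\beta x_s)},
\]
and $1\le\norm{e-\beta x_s}+L|\beta|\le2L\norm{(-\beta,e-\beta x_s)}$. By
\eqref{eq:incr}, the conditional covariance of $\zeta_j$ is therefore at
least $(\sigma\tau_j/(3L))^2I$. Let $Y$ be an $\mathcal F_j$-measurable
affine subspace of codimension $c\ge1$. Bounding the density of the
component of $\zeta_j$ normal to $Y$, we get
\begin{equation}\label{eq:anti}
\mathbb P\bigl(\dist(\zeta_j,Y)\le r\mid\mathcal F_j\bigr)
\le\Bigl(\frac{3Lr}{\sigma\tau_j}\Bigr)^{c}\qquad(r>0).
\end{equation}

\medskip\noindent\textbf{Step 4: halving the defect.}
The ball $B_j:=\Ball(p_{s_j},2\rho_j)$ and its defect $k_j$ are
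$\mathcal F_j$-measurable. On $\mathcal E$, we have
$\Ball(p_\nu,\rho_j)\subseteq B_j\subseteq\Ball(p_\nu,3\rho_j)$. In
particular, $B_{j+1}\subseteq B_j$.

Fix $j<J$ and write $s:=s_j$. Suppose that $\mathcal E$ occurs and
$k_{j+1}>k_j/2$. Then $k_j\ge1$ by Lemma~\ref{lem:defect}(i). Apply
Lemma~\ref{lem:defect}(iii) to the point $p_\nu$ and the ball $B_{j+1}$,
whose radius is $2\tau_j/\lambda$. By \eqref{eq:linear} and
$\tau_j^2\le\tau_j/\lambda$, the vector $\zeta_j$ lies within
$\Lambda^{C_1}\tau_j/\lambda$ of one of the affine subspaces
\begin{equation}\label{eq:subspaces}
H_s(U-x_s)+W-w_s,\qquad(U,W)\in\mathcal A(B_j),\quad
\dim U+\dim W<n-\frac{k_j}2,
\end{equation}
where $C_1$ is absolute.

Let $\mathcal B_j$ be the event that $k_j\ge1$ and $\zeta_j$ is this close
to one of the subspaces \eqref{eq:subspaces}. The definition of
$\mathcal B_j$ does not involve $\mathcal E$. The subspaces are
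$\mathcal F_j$-measurable and have codimension greater than $k_j/2$. By
\eqref{eq:anti}, for large $C_0$,
\[
\mathbb P(\mathcal B_j\mid\mathcal F_j)
\le\sup_{k\ge1}\Bigl(\frac{3L\Lambda^{C_1}(2m+1)^4}{\sigma\lambda}
\Bigr)^{k/2}\le\frac{\varepsilon}{3(J+1)}.
\]
Thus, on $\mathcal E$ and outside a further event of probability at most
$\varepsilon/3$, we have $k_{j+1}\le k_j/2$ for all $j<J$.

Every hyperplane indexed by $I(B_0)$ passes within
$3\rho_0=3/\lambda\le1/\Lambda$ of $\hat x$. So \eqref{eq:rank} gives
$k_0\le q$. Then $k_J\le q2^{-J}<1$, that is,
\begin{equation}\label{eq:zero}
\df(B_J)=0.
\end{equation}

\medskip\noindent\textbf{Step 5: positive curvature.}
From now on, write $s:=s_J$, $\tau:=N^{-1/2}$, and $\rho:=\lambda\tau$. By
\eqref{eq:anti}, outside a third event of probability at most
$\varepsilon/3$,
\begin{equation}\label{eq:normal}
e_s=0\qquad\text{or}\qquad
|\ip{e_s}{\zeta_J}|\ge\frac{\varepsilon\sigma\tau}{9L}.
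\end{equation}
The rest of the proof is deterministic. We assume \eqref{eq:stable},
\eqref{eq:zero}, and \eqref{eq:normal}.

By Lemma~\ref{lem:defect}(ii), $\cT:=\cT(\hat x)$ equals $\cT(x_s)$.
Moreover, $x_\nu-x_s\in\cT$ and $w_\nu-w_s\perp\cT$. Suppose that
$\cT\ne\{0\}$. Let $\mu_s$ be the least eigenvalue of the quadratic form of
$H_s$ on $\cT$, with unit eigenvector $e_s$. Then \eqref{eq:linear} gives
\[
\ip{e_s}{\zeta_J}=\mu_s\ip{e_s}{x_\nu-x_s}+O_\Lambda(\tau^2).
\]
Together with \eqref{eq:stable} and \eqref{eq:normal}, this yields
$1\lesssim|\mu_s|+\tau$.

To determine the sign of $\mu_s$, consider
$y_\pm:=x_s\pm\tau e_s=x(p_s\pm\tau e_s)\in\cS$. By
Lemma~\ref{lem:defect}(ii), $\psi(y_+)+\psi(y_-)=2\psi(x_s)$. The function
$\psi+h_{v_s}-\vartheta_sD$ vanishes at $x_s$. Lemma~\ref{lem:descent} and
Taylor's formula therefore give
\[
-2L\tau^4\le\sum_\pm D(y_\pm)\bigl(F_{v_s}(y_\pm)-\vartheta_s\bigr)
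=\mu_s\tau^2+O_\Lambda(\tau^3).
\]
Hence $-\mu_s\lesssim\tau$. Since $\tau\le\lambda^{-2}$, the two estimates
imply $\mu_s>0$ and $1/\mu_s\lesssim1$. Also,
$\norm{H_\nu-H_s}\lesssim\tau$. Thus there is $\mu\in(0,1]$ with
$1/\mu\lesssim1$ such that
\begin{equation}\label{eq:curv}
\ip d{H_v(\hat x)d}\ge\mu\norm d^2\qquad(d\in\cT).
\end{equation}
If $\cT=\{0\}$, this holds with $\mu=1$.

\medskip\noindent\textbf{Step 6: the local minimizer.}
Put $\hat w:=w_\nu$ and $\hat p:=p_\nu$. Then
$\Ball(\hat p,\rho)\subseteq B_J$ and
$\norm{\hat w+R_v(\hat x)}\lesssim\tau^2$. For $d\in\cT$ with
$\norm d\le\rho$, Lemma~\ref{lem:defect}(ii) gives $\hat x+d\in\cS$ and
\[
\Phi(d):=F_v(\hat x+d)
=\frac{\psi(\hat x)+\ip{\hat w}d+h_v(\hat x+d)}{D(\hat x+d)}.
\]
As a function on $\cT$, it satisfies
\begin{equation}\label{eq:grad}
D(\hat x+d)\nabla\Phi(d)=\Proj_{\cT}\bigl(\hat w+R_v(\hat x+d)\bigr).
\end{equation}
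So $\norm{\nabla\Phi(0)}\lesssim\tau^2$. Differentiating \eqref{eq:grad}
shows that $\nabla^2\Phi(0)=H_v(\hat x)/D(\hat x)+O_\Lambda(\tau^2)$ as
forms on $\cT$. The Lipschitz constant of $\nabla^2\Phi$ is $\lesssim1$, and
$\rho\le1/\lambda$. By \eqref{eq:curv}, $\Phi$ is therefore
$\mu/(2L)$-strongly convex on $\cT\cap\Ball(0,\rho)$. Its minimizer $d^*$
satisfies
\begin{equation}\label{eq:close}
\norm{d^*}\lesssim\tau^2,\qquad\Phi(0)-\Phi(d^*)\lesssim\tau^4.
\end{equation}
In particular, $\norm{d^*}<\rho/2$ and $\nabla\Phi(d^*)=0$. Set
$x^*:=\hat x+d^*$.

Newton's iterates for $\Phi$ satisfy
$\norm{d^{k+1}-d^*}\le c_*\norm{d^k-d^*}^2$, where $1\le c_*\lesssim1$. We
have $d^0=0$ and $c_*\norm{d^*}\le1/2$. By induction, the iterates stay in
the ball, and $c_*\norm{d^k-d^*}\le2^{-2^k}$. This proves (ii).

Let $w^*:=-R_v(x^*)$. By \eqref{eq:grad}, $w^*-\hat w\perp\cT$. The
Lipschitz constants of $R_v$ and $H_v$ on $\cS$ are $\lesssim1$, so
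$\norm{w^*-\hat w}\lesssim\tau^2$. Applying Lemma~\ref{lem:defect}(ii) at
the point $x^*+w^*+u\in\Ball(\hat p,\rho)$ shows that
\[
w^*+u\in\partial\psi(x^*)\qquad(u\perp\cT,\ \norm u\le\rho/2).
\]
In particular, $x^*$ is stationary. Now let $x=x^*+d\in\cS$ with
$\norm d\le\tau$, and let $d_\perp$ be the component of $d$ orthogonal to
$\cT$. The subgradient inequality, Taylor's formula, and \eqref{eq:curv}
give, for some $c_1\lesssim1$,
\begin{align*}
D(x)\bigl(F_v(x)-F_v(x^*)\bigr)
&\ge\tfrac\rho2\norm{d_\perp}+\tfrac12\ip d{H_v(x^*)d}-c_1\norm d^3\\
&\ge\bigl(\tfrac\rho2-c_1\norm d\bigr)\norm{d_\perp}
+\bigl(\tfrac\mu4-c_1\norm d\bigr)\norm d^2
\ge\tfrac\mu8\norm d^2.
\end{align*}
The last inequality uses $\rho=\lambda\tau$ and $\tau\le\lambda^{-2}$.

Suppose that such a point $x$ is stationary, and put $w:=-R_v(x)$. Then
$\norm{x+w-\hat p}\lesssim\tau$, so $x+w\in\Ball(\hat p,\rho)$. By
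Lemma~\ref{lem:defect}(ii), $x-\hat x\in\cT$ and $w-\hat w\perp\cT$. Hence
$\nabla\Phi(x-\hat x)=0$ by \eqref{eq:grad}, and $x=x^*$. This proves (i).

\medskip\noindent\textbf{Step 7: whole-sequence convergence of S-FSPS.}
Under the hypotheses of (iii), Theorem~\ref{thm:known} applies to $F_v$. Its
part~(i) and the initialization give $0\le\theta_k\le F_v(x^k)$ and
$\norm{z^k}\le\ell$ for all $k$. Since $\delta_k\ge\norm A^2/\gamma_0$, we
obtain
\[
\norm{x^{k+1}-x^k}\lesssim\gamma_0\le\tau^3\qquad(k\ge0).
\]
Summing part~(ii) of that theorem and using \eqref{eq:close}, we find
\[
F_v(x^k)\le F_v(x^1)+O_\Lambda(\gamma_0)\le F_v(x^*)+O_\Lambda(\tau^3)
\qquad(k\ge1).
\]
If $\norm{x^k-x^*}\le\tau$, the growth estimate now gives
$\norm{x^k-x^*}\lesssim\tau^{3/2}$. For $k=0$, this bound follows from
\eqref{eq:close}. In either case, $\norm{x^{k+1}-x^*}\le\tau$. By
induction, all iterates lie in $\Ball(x^*,\tau)$.

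By Theorem~\ref{thm:known}(iii), some cluster point is stationary, and by
(i) it equals $x^*$. All cluster points therefore have the value
$F_v(x^*)$. The growth estimate shows that they all equal $x^*$.
\end{proof}

\section{Composite and Discrete Specializations}\label{sec:com}

For $f\equiv1$, problem~\eqref{eq:P} is the composite problem
$\min_{\cS}(g\circ A+h)$. The constant $v^\circ$ then has no effect on the
minimizers, so only a linear perturbation is needed. For example, the
instances of Theorem~\ref{thm:counter} are solved with probability $0.99$ in
an expected $n^{O(\log n)}$ steps. For quadratic programs, the solution is
obtained exactly.

\begin{corollary}\label{cor:qp}
Let $n\ge2$, let $Q=Q^\top$ and $c$ have entries in $[-1,1]$, and let
$v'\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le1$. A randomized algorithm
returns, with probability at least $1-\varepsilon$, an exact strict local
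minimizer of
\[
\min_{x\in[0,1]^n}\ \tfrac12\ip x{Qx}+\ip{c-v'}x.
\]
Its expected number of elementary steps is
$(n/(\sigma\varepsilon))^{O(\log n)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $g\equiv0$, $f\equiv1$, $A=K=I$, $q=n$,
$m=2n$, $\kappa=1$, and $L=O(n^2)$. The objective is quadratic, so the first
Newton step gives $x^*$.
\end{proof}

The exponent $\log n$ comes only from the kinks and the constraints.

\begin{corollary}\label{cor:smooth}
Let Assumption~\ref{ass} hold with $\cS=[-1,1]^n$, $g\equiv0$, $f\equiv1$,
and $A=K=I$. Suppose that $h(x)\ge h(0)+1$ whenever
$1/2\le\norm x_\infty\le1$, and that
$\sigma\le1/(n\sqrt{2\log(2n/\varepsilon)})$. Then a randomized algorithm,
with expected cost $(nL/(\sigma\varepsilon))^{O(1)}$, returns with
probability at least $1-2\varepsilon$ a point from which Newton's method
converges quadratically to a strict local minimizer of $h_v$.
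\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $q=0$ and $x_{-1}=0$. By the Gaussian tail
bound, $\norm{v'}_1<1$ with probability at least $1-\varepsilon$. In that
case, $h_v(\hat x)\le h_v(0)$ implies $h(\hat x)<h(0)+1$. Hence
$\norm{\hat x}_\infty<1/2$. So \eqref{eq:rank} holds and
$\cT(\hat x)=\R^n$.
\end{proof}

On a discrete set, a single scale also suffices.

\begin{corollary}\label{cor:discrete}
Let $X\subseteq\{0,1\}^d$ contain a known point, and let $F:X\to[-L,L]$.
Suppose that each $x\in X$ has at most $m$ neighbors in
$X\setminus\{x\}$, and let $v\sim\mathcal N(0,\sigma^2I)$. With probability
at least $1-\varepsilon$, a randomized algorithm finds a point at which
$F-\ip v\cdot$ is strictly smaller than at all its neighbors. The expected
number of evaluations of $F$ and of neighbor lists is polynomial in $d$,
$m$, $L$, $\sigma$, $1/\sigma$, and $1/\varepsilon$.
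\end{corollary}

\begin{proof}
Take $\phi(x):=x$ in Section~\ref{sec:record}, so that
$\Gamma\le L+\sigma d$. Put
$N:=\lceil(30\Gamma+m)^2/(\sigma\varepsilon)^2\rceil$. Run
Algorithm~\ref{alg:cont} with the following inner procedure: move to a
neighbor as long as one improves $F_{v_t}$ by at least $1/N$. This gives a
record sequence, and the expected number of moves is at most $4\Gamma N^2$.

Distinct points of $X$ are at distance at least $1$. Theorem~\ref{thm:record}
with $j=1$ therefore gives
$\mathbb P(x_\nu\ne x_{\nu-1})\le30\Gamma/(\sigma\sqrt N)$. Condition on
$\nu,v_0,\dots,v_{\nu-1}$, and let $y$ be a neighbor of $x_{\nu-1}$. Then
$F_v(y)-F_v(x_{\nu-1})$ is Gaussian with variance at least $\sigma^2/(2N)$.
It lies in $[-1/N,0]$ with probability at most $1/(\sigma\sqrt N)$.

Thus, with probability at least $1-\varepsilon$, we have $x_\nu=x_{\nu-1}$
and none of these differences lies in $[-1/N,0]$. The stopping rule excludes
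smaller values, so all the differences are positive.
\end{proof}

\begin{remark}
Taking for $X$ the edge-incidence vectors of cuts gives a smoothed
polynomial algorithm for local max-cut on every graph, with bounded edge
weights under Gaussian perturbation. This says nothing about the running
time of the usual flip algorithm. For that algorithm, \cite{ER,Chen} give
quasi-polynomial smoothed bounds on general graphs, and \cite{ABPW} gives a
polynomial bound on complete graphs.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A random affine perturbation does not by itself make S-FSPS efficient,
because an instance can measure the perturbation and cancel it. Moving the
perturbation along a random path, while keeping all earlier solutions,
removes this obstruction. Under Assumption~\ref{ass}, a strict local
minimizer of the perturbed problem can then be located with high probability
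at cost $\Lambda^{O(\log n)}$. Further accuracy costs only Newton steps.

The exponents are large, and we make no claim of practical efficiency. The
continuation phase uses the proximal map of $g\circ A+\iota_{\cS}$, so it is
not a full-splitting scheme. Our argument also does not cover nonsmooth
denominators, or the merely $C^{1,1}$ data and curved feasible sets of
\cite{TaoA}. We leave open whether the bound in Corollary~\ref{cor:qp} can
be made polynomial, and whether the dependence on $\kappa$ can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:defect}}\label{app:defect}

We begin with a sensitivity estimate for multipliers, of the type proved by
Cook, Gerards, Schrijver, and Tardos \cite{CGST}.

\begin{lemma}\label{lem:sens}
Let $x,x'\in\cS$. For all $j$, let $z_j\in\partial\psi_j(\ip{a_j}x-b_j)$ and
$z_j'\in\partial\psi_j(\ip{a_j}{x'}-b_j)$. Put $w:=\sum_jz_ja_j$ and
$w':=\sum_jz_j'a_j$. If $\ip{a_i}{x'}\ne b_i$, then
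$|z_i'-z_i|\le\kappa\norm{w'-w}$.
\end{lemma}

\begin{proof}
Let $s_j:=\operatorname{sign}\ip{a_j}{x'-x}$. If $s_i=0$, then $z_i=z_i'$,
because $\partial\psi_i$ is at most single-valued away from zero.
Otherwise, consider the polyhedron of vectors $e$ satisfying
\[
\ip{a_i}e=s_i,\qquad
s_j\ip{a_j}e\ge0\ \text{ if }s_j\ne0,\qquad
\ip{a_j}e=0\ \text{ if }s_j=0.
\]
It contains a positive multiple of $x'-x$. A minimal nonempty face has the
form $\{e:\ip{a_i}e=s_i,\ \ip{a_j}e=0\ (j\in E)\}$, where we may take the
$a_j$, $j\in E$, linearly independent. The face is nonempty, so $a_i$ is not
in their span. Its element $e$ of least norm therefore satisfies
$\norm e\le\kappa$.

Each $\partial\psi_j$ is monotone, so $(z_j'-z_j)\ip{a_j}e\ge0$ for all
$j$. Consequently,
\[
|z_i'-z_i|\le\sum_j(z_j'-z_j)\ip{a_j}e=\ip{w'-w}e\le\kappa\norm{w'-w}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
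(i) This follows from $Z(B)\subseteq Z(B')\subseteq I(B')\subseteq I(B)$.

(ii) If $k=0$ and $i\in I(B)$, then $a_i$ lies in the span of the $a_j$ with
$j\in Z(B)$. So $\ip{a_i}{x(p)}$ is constant on $B$, and $i\in Z(B)$. For
$i\notin I(B)$, the sign of $\ip{a_i}{x(p)}-b_i$ is constant by continuity.
Thus the sign vector of $x(p)$ is constant on $B$.

It follows that $x(p')-x(p)\in\cT$ and $w(p')-w(p)\perp\cT$. This gives the
first identity. The second holds because $w(p)$ is a subgradient of $\psi$
at both $x(p)$ and $x(p')$.

(iii) Fix $Z_0\subseteq Z(B)$ indexing a basis of the span of
$\{a_i:i\in Z(B)\}$. Let $\mathcal U$ consist of the subspaces
\[
\{x:\ip{a_i}x=b_i\ (i\in E)\},\qquad Z_0\subseteq E\subseteq I(B),
\]
with the $a_i$, $i\in E$, linearly independent. Since
$|E\setminus Z_0|\le k$, we have $|\mathcal U|\le(m+1)^k$.

Let $\mathcal W$ consist of the affine hulls of the sets $\partial\psi(y)$
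with $y\in\conv x(B)$. These depend only on the sign vector of $y$. On
$\conv x(B)$, the signs with $i\notin I(B)$ are constant, and the vector
$(\ip{a_i}y)_{i\in I(B)}$ stays in an affine space of dimension $k$. Let
$c(m,k)$ be the largest number of sign vectors of $m$ affine functions on
$\R^k$. An additional hyperplane splits only the cells that it meets, each
into at most three parts. Hence
\[
c(m,k)\le c(m-1,k)+2c(m-1,k-1),\qquad c(0,k)=c(m,0)=1.
\]
By induction, $|\mathcal W|\le c(m,k)\le(2m+1)^k$. Set
$\mathcal A(B):=\mathcal U\times\mathcal W$.

Now let $B'\subseteq B$ have radius $\rho$, and let $p\in B'$. Extend $Z_0$
to a set $E\subseteq I(B')$ indexing a basis for $I(B')$. The corresponding
$U\in\mathcal U$ has dimension $n-\rank I(B')$. The point $x(p)$ violates
each of its equations by at most $2\rho$. Hence
$\dist(x(p),U)\le2\sqrt n\,\kappa\rho$.

None of the hyperplanes with $i\notin Z(B')$ contains the convex set
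$\conv x(B')$. So this set has a point $y$ lying on none of them. The affine
hull of $\partial\psi(y)$ is
\[
W=\sum_{i\notin Z(B')}c_ia_i+\operatorname{span}\{a_i:i\in Z(B')\}
\in\mathcal W,
\]
where $c_i$ is the endpoint of $\Delta_i$ selected by the sign of
$\ip{a_i}y-b_i$. Thus $\dim U+\dim W=n-\df(B')$.

Write $w(p)=\sum_iz_ia_i$ with
$z_i\in\partial\psi_i(\ip{a_i}{x(p)}-b_i)$. For each $i\notin Z(B')$, there
is $p'\in B'$ such that $x(p')$ lies strictly on the same side of the $i$th
hyperplane as $y$. The $i$th multiplier at $x(p')$ equals $c_i$. By
Lemma~\ref{lem:sens},
$|z_i-c_i|\le\kappa\norm{w(p)-w(p')}\le2\kappa\rho$. Summing over $i$ gives
$\dist(w(p),W)\le2m\kappa\rho$.
\end{proof}

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\begin{proof}
Every round except the last decreases $F_v$ by at least $N^{-2}$. The bound
on the number of rounds follows from \eqref{eq:phi}.

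Consider one round, and put $\theta:=F_v(x)$. The optimality condition of
the proximal step is $w\in\partial\psi(y)$. Hence
\[
\psi(y)\le\psi(x)-M\norm{y-x}^2-\ip{R_v(x)}{y-x}.
\]
By \eqref{eq:phi}, the gradient of $h_v-\theta D$ is $M$-Lipschitz on $\cS$,
and it equals $R_v(x)$ at $x$. Adding the descent inequality for this
function gives
\begin{equation}\label{eq:dec}
D(y)\bigl(F_v(y)-\theta\bigr)\le-\frac M2\norm{y-x}^2.
\end{equation}
In particular, $F_v(y)\le F_v(x)$. This proves the assertion about the
returned value.

In the last round, all three trial points have value greater than
$\theta-N^{-2}\ge F_v(y)-N^{-2}$. This proves the last inequality of the
lemma. It also gives $0\le\theta-F_v(y)\le N^{-2}$, so
$\norm{y-x}^2\le2L/(MN^2)$ by \eqref{eq:dec}. Since $L\le M$, we conclude
that
\[
\norm{w+R_v(y)}\le2M\norm{y-x}+L\bigl(\theta-F_v(y)\bigr)
\le\frac{2\sqrt{2LM}}N+\frac L{N^2}\le\frac{4M}N.\qedhere
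\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the
iterates of descent methods for analytic cost functions, \emph{SIAM J.
Optim.} 16 (2005), 531--547.

\bibitem{AZ} A. A. Ahmadi and J. Zhang, On the complexity of finding a local
minimizer of a quadratic function over a polytope, \emph{Math. Program.} 195
(2022).

\bibitem{ABPW} O. Angel, S. Bubeck, Y. Peres, and F. Wei, Local max-cut in
smoothed polynomial time, \emph{Proc. STOC}, 2017.

\bibitem{BV} R. Beier and B. V\"ocking, Typical properties of winners and
losers in discrete optimization, \emph{SIAM J. Comput.} 35 (2006).

\bibitem{BP} C. Beltr\'an and L. M. Pardo, Fast linear homotopy to find
approximate zeros of polynomial systems, \emph{Found. Comput. Math.} 11
(2011).

\bibitem{BLT} R. I. Bo\c t, G. Li, and M. Tao, A full splitting algorithm
for fractional programs with structured numerators and denominators,
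\emph{SIAM J. Optim.} 35 (2025), 2623--2653.

\bibitem{BR} T. Brunsch and H. R\"oglin, Finding short paths on polytopes by
the shadow vertex algorithm, \emph{Proc. ICALP}, 2013.

\bibitem{BC} P. B\"urgisser and F. Cucker, On a problem posed by Steve
Smale, \emph{Ann. of Math.} 174 (2011).

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower
bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).

\bibitem{Chen} X. Chen, C. Guo, E. V. Vlatakis-Gkaragkounis, M. Yannakakis,
and X. Zhang, Smoothed complexity of local max-cut and binary max-CSP,
\emph{Proc. STOC}, 2020.

\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver, and \'E. Tardos,
Sensitivity theorems in integer linear programming, \emph{Math. Program.} 34
(1986).

\bibitem{DLN} L. Devroye, G. Lugosi, and G. Neu, Prediction by random-walk
perturbation, \emph{Proc. COLT}, 2013.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic
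minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26
(2016).

\bibitem{ER} M. Etscheid and H. R\"oglin, Smoothed analysis of local search
for the maximum-cut problem, \emph{ACM Trans. Algorithms} 13 (2017).

\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, The
complexity of computing KKT solutions of quadratic programs, \emph{Proc.
STOC}, 2024.

\bibitem{Ge} R. Ge, F. Huang, C. Jin, and Y. Yuan, Escaping from saddle
points: online stochastic gradient for tensor decomposition, \emph{Proc.
COLT}, 2015.

\bibitem{HZ} A. Hollender and M. Zampetakis, The computational complexity of
finding stationary points in non-convex optimization, \emph{Proc. COLT},
2023; arXiv:2310.09157.

\bibitem{Lu} S. Lu, M. Razaviyayn, B. Yang, K. Huang, and M. Hong, Finding
second-order stationary points efficiently in smooth nonconvex linearly
constrained optimization problems, \emph{Proc. NeurIPS}, 2020.

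\bibitem{NP} Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton
method and its global performance, \emph{Math. Program.} 108 (2006).

\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms:
why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51
(2004).

\bibitem{SR} J. E. Spingarn and R. T. Rockafellar, The generic nature of
optimality conditions in nonlinear programming, \emph{Math. Oper. Res.} 4
(1979).

\bibitem{TaoA} M. Tao, Counterexamples to whole-sequence convergence of
variable-smoothing full-splitting methods, arXiv:2608.20859, 2026.

\bibitem{TaoB} M. Tao, Whole-sequence convergence of variable-smoothing
full-splitting methods via a lifted Kurdyka--\L ojasiewicz framework,
arXiv:2609.28306, 2026.

\bibitem{XLP} J. Xu, G. Li, and T. K. Pong, Kurdyka--\L ojasiewicz-based
convergence analysis with approximate weakly convex subdifferentials:
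bundle, quadratic penalty, and moving balls approximation methods,
arXiv:2610.26263, 2026.

\end{thebibliography}

\end{document}
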